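# Short Lookahead in the Ergodic Control Problems for Quasistationary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least average energy that keeps a diffusion $X$ in a bounded domain is the decay rate $\lambda$ of its quasistationary distribution $\nu$. We ask how much is saved if the controller sees the noise $\delta$ units of time in advance. For a smooth domain, a smooth drift and a constant invertible diffusion coefficient $\sigma$, we show that as $\delta\to0$ the saving is
$$\kappa\,\lambda\,\sqrt\delta\;E_\nu\big|\sigma^TD\psi(X(\tau))\big|+O(\delta^{13/25}),$$
where $\tau$ is the exit time and $\psi$ is the normalized principal eigenfunction. The constant $\kappa$ is the same for every dimension, domain and drift. It is determined by a problem on the half-line, and $0.42<\kappa<3.2$. The control problem associated with the adjoint generator has the same expansion.

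## 1 Introduction

Consider a diffusion in a bounded domain $G\subset\mathbb R^d$, and a controller who must keep it in $G$ forever by adding a drift, at a cost quadratic in that drift. Budhiraja, Dupuis, Nyquist and Wu [4] showed that the least cost per unit time is the decay rate $\lambda$ of the quasistationary distribution (QSD). They also found a second control problem, built from the adjoint generator, which has the same value and whose cost potential determines the QSD. Equations of this type for state constraints go back to Lasry and Lions [9].

In both problems the controls are non-anticipative, and the optimal drift is unbounded near $\partial G$. The controller reacts strongly there because the next increment of the noise might point outward. This suggests that even a brief view of the future should be valuable. The aim of this paper is to determine how valuable, when the controller sees the noise a time $\delta$ ahead and $\delta$ is small.

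We work with smooth data and constant invertible $\sigma$, so that anticipating controls can be defined path by path. The saving turns out to be of order $\sqrt\delta$, and to this order it comes entirely from the boundary. Seeing $\delta$ ahead is worth as much as moving each boundary point outward by $\kappa$ standard deviations of the normal component of the noise over time $\delta$, for a universal constant $\kappa$. The resulting coefficient is an integral against the exit distribution of the QSD. It is symmetric in the two principal eigenfunctions, so the two problems of [4] still agree at order $\sqrt\delta$.

The closest earlier results concern Brownian motion in an interval when the entire future is known. The optimal control is then given by the taut string. Lifshits and Setterqvist [11] compared its energy with that of the best adapted strategy, and Lifshits and Podchishchailov [10] computed its average cost, which equals $\lambda/6$. A finite lookahead has been studied for linear-quadratic control [12], optimal investment [2] and optimal stopping [6]. We know of no earlier asymptotic result for a short lookahead under a state constraint, even in an interval.

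A boundary shift of order $\sqrt\delta$ is familiar from diffusions whose exit is monitored only at multiples of $\delta$ [3, 7, 13]. That problem is linear. Here the constraint holds at all times, and the shift comes from a nonlinear problem whose state includes a piece of Brownian path. The proof begins by replacing the state with its prediction, an idea taken from the control of delay systems [1] and from the use of flows in anticipative control [5]. We then compare each visit of the prediction to a thin boundary layer with a single problem on the half-line.

Section 2 contains the assumptions and results. The expansions are proved in Section 3, and the numerical bounds on $\kappa$ in Section 4.

### 1.1 Notation

The signed distance to $\partial G$, positive in $G$, is $\rho$. Near $\partial G$, $n=D\rho$ is the inward unit normal, and $dS$ is surface measure. We write $\varepsilon=\sqrt\delta$. The constants $C,c>0$, and those implied by $O(\cdot)$, may depend on the domain and coefficients. They do not depend on $\delta$, the parameter $R$ below, the initial point or the control.

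For a continuous path $x$ and $R\ge1$, let
$$\zeta_R(x)=\inf\Big\{t:\ |x(t)-x(s)|>\tfrac R8(t-s)^{1/3}\text{ for some }s\in[(t-1)^+,t]\Big\}.$$
The $1/3$-Hölder seminorm of Brownian motion on a bounded interval has Gaussian tails. Hence, for a standard Brownian motion $B$,
$$P(\zeta_R(B)\le t)\le C(1+t)e^{-cR^2}.\tag{1.1}$$

## 2 Assumptions and Main Results

Let $B$ be a standard $d$-dimensional Brownian motion with completed natural filtration $\{\mathcal F_t\}$. Let
$$dX=b(X)\,dt+\sigma\,dB,\qquad \tau=\inf\{t:X(t)\notin G\}.$$
Put $a=\sigma\sigma^T$ and $\mathcal L=\frac12\operatorname{tr}(aD^2)+b\cdot D$, and let $\mathcal L^*$ be the formal adjoint. To treat both problems of [4] together, we allow a running cost $f$.

**Assumption 2.1.** $G$ is a bounded domain with $C^\infty$ boundary, $\sigma$ is a constant invertible $d\times d$ matrix, and $b$ and $f$ are $C^\infty$.

Only the values of $b$ and $f$ on $\bar G$ affect the control problems, so we take these functions and their derivatives to be bounded.

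Let $\lambda$ be the principal Dirichlet eigenvalue of $-\mathcal L+f$ in $G$. Let $\psi$ and $\varphi$ be the positive eigenfunctions of $-\mathcal L+f$ and $-\mathcal L^*+f$, normalized by $\int_G\varphi=\int_G\varphi\psi=1$. Define
$$\mathcal H=\frac12\int_{\partial G}(n\cdot an)^{3/2}\,|D\varphi|\,|D\psi|\,dS.$$
By the Hopf lemma, $\mathcal H>0$. When $f=0$, the QSD is $\nu(dx)=\varphi(x)dx$ [4, Theorem 2.4]. The next theorem collects standard facts.

**Theorem 2.2.** *Under Assumption 2.1 the following hold.*

1. *If $f=0$, then $\mathcal H=\lambda\,E_\nu|\sigma^TD\psi(X(\tau))|$.*
2. *Let $\sigma=I$. For small $|h|$, let $(\lambda_h,\psi_h)$ be the principal eigenpair of $-\mathcal L+f$ in $G_h=\{\rho>-h\}$. Then*
$$\lambda_h=\lambda-\mathcal Hh+O(h^2).$$
*With a suitable normalization, $\psi_h=(\rho+h)g_h$ on $G_h$, where $\log g_h$ is bounded and Lipschitz on $\mathbb R^d$, uniformly in $h$.*

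### 2.1 Ergodic Control Problems with Lookahead

A *control with lookahead $\delta$* is a locally square integrable process $u$ that is progressively measurable for $\{\mathcal F_{t+\delta}\}_{t\ge0}$. The state solves, path by path,
$$Y(t)=y+\int_0^t\big[b(Y(s))+\sigma u(s)\big]ds+\sigma B(t).$$
The control is *admissible* if almost surely $Y(t)\in G$ for all $t$. Set
$$\mathcal C(T)=\int_0^T\Big[\tfrac12|u|^2+f(Y)\Big]dt,\qquad J_\delta(y)=\inf_{u\text{ admissible}}\ \limsup_{T\to\infty}\frac1TE\,\mathcal C(T).$$

**Theorem 2.3.** *There is an absolute constant $\kappa$ such that, whenever Assumption 2.1 holds,*
$$J_\delta(y)=\lambda-\kappa\,\mathcal H\sqrt\delta+O(\delta^{13/25})\qquad\text{as }\delta\to0,$$
*uniformly in $y\in G$.*

The first problem of [4] has $f=0$. The second depends on a positive function $\varsigma$. It has drift $-b+aD\log\varsigma$ and running cost $-\mathcal L^*\varsigma/\varsigma$. Denote its value with lookahead $\delta$ by $J^*_\delta$. For $\delta=0$ both values equal $\lambda$ [4, Theorems 2.5 and 2.7].

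**Theorem 2.4.** *Suppose Assumption 2.1 holds with $f=0$, and let $\varsigma>0$ be $C^\infty$. Uniformly in $y\in G$, both $J_\delta(y)$ and $J^*_\delta(y)$ equal*
$$\lambda\Big(1-\kappa\sqrt\delta\;E_\nu\big|\sigma^TD\psi(X(\tau))\big|\Big)+O(\delta^{13/25}).$$

### 2.2 The Constant $\kappa$

Let $\beta$ be a real standard Brownian motion, let $R$ be large, and put $L=R^6$. For a locally square integrable process $\alpha$, progressively measurable for the filtration of $\beta$, set
$$Z(t)=R+\beta(t)+\int_0^t\alpha\,ds,\qquad \theta=\inf\{t:Z(t)\ge2R\}\wedge\zeta_R(\beta)\wedge L.$$
Call $\alpha$ *feasible* if almost surely
$$Z(t)\ge\beta(t)-\beta(t-1)\qquad\text{for }1\le t\le\theta.\tag{2.1}$$
Here $Z(t)$ stands for the prediction of a state whose actual value is $Z(t)-\beta(t)+\beta(t-1)$. The cutoffs $\zeta_R$ and $L$ are technical. Define $v(R)$ and $k(R)$ by
$$v(R)=\inf_{\alpha\text{ feasible}}E\,\frac12\int_0^\theta\alpha^2dt=\log\frac{2R+k(R)}{R+k(R)}.$$
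The last expression is the cost of going from $R$ to $2R$ without lookahead when the wall is at $-k(R)$.

**Theorem 2.5.** *The constant of Theorem 2.3 satisfies the following.*

1. *$k(R)=\kappa+O(1/R)$ as $R\to\infty$.*
2. *$\frac8{15}\sqrt{2/\pi}\le\kappa\le4\sqrt{2/\pi}$.*

**Remark 2.6.**

1. For standard Brownian motion in an interval of length $l$, Theorem 2.3 reads
$$J_\delta=\frac{\pi^2}{2(l+2\kappa\sqrt\delta)^2}+O(\delta^{13/25}).$$
2. The proof gives a strategy that is optimal up to the stated error. Away from the boundary, it applies the non-anticipative optimal feedback for the enlarged domain to the predicted state. In a thin layer, it applies a control for the half-line problem in the normal direction.
3. We have not found $\kappa$ in closed form, and we have not tried to optimize the exponent $13/25$. State-dependent $\sigma$ would require an anticipating stochastic integral and is not treated.

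## 3 Proofs

### 3.1 Proof of Theorem 2.2

For $F\in C^2(\bar G)$, Green's formula gives
$$\int_G\varphi\,(\mathcal L-f+\lambda)F\,dx=\frac12\int_{\partial G}F\,(n\cdot an)|D\varphi|\,dS.\tag{3.1}$$
Let $f=0$ and take $F$ with $\mathcal LF=0$ and arbitrary smooth boundary values. The left side of (3.1) is then $\lambda E_\nu F(X(\tau))$. So the exit law under $\nu$ is $(2\lambda)^{-1}(n\cdot an)|D\varphi|\,dS$. Since $|\sigma^TD\psi|=(n\cdot an)^{1/2}|D\psi|$ on $\partial G$, part 1 follows.

For part 2, pull $G_h$ back to $G$ by a smooth family of diffeomorphisms. The principal eigenvalue is simple, so it and the pulled-back eigenfunction depend smoothly on $h$, the latter in $C^3(\bar G)$ (see [8]). Together with the Hopf lemma, this gives the bounds on $\log g_h$ in $G_h$. We extend $\log g_h$ to $\mathbb R^d$ with the same bounds. Finally, (3.1) with $F=\psi_h$ and $h>0$ gives
$$(\lambda-\lambda_h)\int_G\varphi\psi_h=\frac h2\int_{\partial G}g_h|D\varphi|\,dS.$$
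As $g_0=|D\psi|$ on $\partial G$, the derivative of $\lambda_h$ at $0$ is $-\mathcal H$. ∎

By (3.1), the boundary measure $(n\cdot an)|D\varphi|\,dS$ is preserved by linear changes of variables, and hence so is $\mathcal H$. Adding a constant to $f$ changes $J_\delta$ and $\lambda$ by the same amount. **From now on we assume $\sigma=I$ and $f\ge0$**, except in the proof of Theorem 2.4.

### 3.2 Three technical lemmas

The first lemma moves the lookahead from the control into the constraint. Let $\Phi_{s,t}$ be the flow of the uncontrolled equation. For $t\ge\delta$, put $\Delta B(t)=B(t)-B(t-\delta)$ and
$$\hat Y(t)=\Phi_{t-\delta,t}(Y(t-\delta)),\qquad w(t)=D\Phi_{t-\delta,t}(Y(t-\delta))\,u(t-\delta).$$

**Lemma 3.1.** *The map $u\mapsto w$ is a bijection from controls with lookahead $\delta$ onto locally square integrable $\{\mathcal F_t\}$-progressively measurable processes on $[\delta,\infty)$. Moreover,*
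$$d\hat Y=(b(\hat Y)+w)\,dt+dB,\qquad \hat Y(\delta)=\Phi_{0,\delta}(y),\tag{3.2}$$
$$Y(t-\delta)=\hat Y(t)-\Delta B(t)+O(\delta).\tag{3.3}$$
*Let $\hat{\mathcal C}(T)=\int_\delta^{T+\delta}[\frac12|w|^2+f(\hat Y)]dt$. For small $\delta$ and all $T$, each of $\mathcal C(T)$ and $\hat{\mathcal C}(T)$ is at most $1+C\delta$ times the other, plus $C\delta(1+T)$.*

*Proof.* For each Brownian path, $\Phi_{0,t}$ is a diffeomorphism and $\Phi_{0,t}(x)-B(t)$ is $C^1$ in $(t,x)$. Therefore $z(t)=\Phi_{0,t}^{-1}(Y(t))$ is absolutely continuous, with $D\Phi_{0,t}(z)\dot z=u$. Applying the chain rule to $\hat Y(t)=\Phi_{0,t}(z(t-\delta))$ gives (3.2). The computation can be reversed, starting from $w$ and setting $Y(t-\delta)=\Phi_{t-\delta,t}^{-1}(\hat Y(t))$.

Boundedness of $b$ gives (3.3). By Gronwall's inequality,
$$D\Phi_{t-\delta,t}=I+O(\delta),\qquad |\hat Y(t)-Y(t)|\le C\int_{t-\delta}^t|u|\,ds\le C\int_{t-\delta}^t(1+|u|^2)\,ds.$$
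Since $f$ is bounded, Lipschitz and nonnegative, the comparison of costs follows. ∎

**Lemma 3.2.** *For large $R$ the following hold.*

(a) *$\frac14\le v(R)\le\log3$. In particular, $-R/2\le k(R)\le3R$.*

(b) *There is a feasible $\alpha\ge0$ with cost at most $v(R)+CR^{-2}$ for which $Z(\theta)=2R$ unless $\theta=\zeta_R(\beta)$.*

*Proof.* The feedback $\alpha=1/(Z-R/2)$ makes $Z-R/2$ a three-dimensional Bessel process. It is feasible, because the right side of (2.1) is at most $R/8$. Itô's formula for $\log(Z-R/2)$ bounds its cost by $\log3$.

Replacing $\alpha$ by $\alpha^+$ raises $Z$, shortens $\theta$, preserves feasibility and does not raise the cost. So let $\alpha\ge0$ be feasible with cost at most $2$. Then $Z\ge7R/8$ on $[0,1\wedge\theta]$, and by (2.1),
$$-R/8\le Z\le2R\quad\text{on }[0,\theta].\tag{3.4}$$
Itô's formula for $Z^2$ gives
$$E\theta\le4R^2+4R\,E\!\int_0^\theta\!\alpha\,dt\le4R^2+\tfrac12E\theta+8R^2E\!\int_0^\theta\!\alpha^2dt.$$
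Thus $E\theta\le CR^2$ and $P(\theta>L-1)\le CR^{-4}$. With (1.1), this gives $P(Z(\theta)<2R)\le CR^{-4}$. The drift of $\log(Z+R)$ is at most $\alpha^2/2$, so the cost is at least
$$E\log\frac{Z(\theta)+R}{2R}\ge\log\frac32-CR^{-4}.$$
This proves (a).

For (b), take a feasible $\alpha\ge0$ with cost at most $v(R)+R^{-2}$. On $\{\theta>L-1\}$, replace it by $\alpha\vee3R$ during $[L-1,L]$. Feasibility is preserved, and the cost rises by at most $CR^2P(\theta>L-1)\le CR^{-2}$. By (3.4), the new process reaches $2R$ by time $L$ unless $\zeta_R(\beta)$ occurs first. ∎

The last lemma shows that it suffices to construct controls that work as long as the noise is regular.

**Lemma 3.3.** *Let $\delta$ be small and $R\ge\varepsilon^{-1/100}$. Put*
$$T=\delta^{-5},\qquad \zeta^*=\delta\,\zeta_R\big(\varepsilon^{-1}B(\delta\,\cdot)\big),\qquad t^*=T\wedge(\zeta^*-\delta)^+.$$
*Suppose a control with lookahead $\delta$, started at some $y_0$, keeps $\rho(Y)\ge\delta$ on $[0,t^*]$ almost surely. Then $J_\delta(y)\le T^{-1}E\,\mathcal C(t^*)+C\delta$ for all $y\in G$.*

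*Proof.* The time $t^*$ is a stopping time for $\{\mathcal F_{t+\delta}\}$. Use the given control until $t^*$. Then choose, measurably, a curve $\gamma:[t^*,T+1]\to\{\rho\ge\delta\}$ from $Y(t^*)$ to $y_0$ with speed at most $C$. Divide $[t^*,T+1]$ into equal intervals of length between $\delta/2$ and $\delta$.

At the start of each interval, the controller knows $B$ on the whole interval. Let $N$ be the $1/3$-Hölder seminorm of $B$ there. Let $\bar B$ be the linear interpolation of $B$ on the coarsest uniform partition with mesh at most $(\delta/(4+4N))^3$. Then
$$|B-\bar B|\le\delta/2,\qquad |\dot{\bar B}|\le C(1+N)^3\delta^{-2}.$$
The control $u=\dot\gamma-\dot{\bar B}-b(\gamma+B-\bar B)$ gives $Y=\gamma+B-\bar B\in G$ and $Y(T+1)=y_0$.

Each $N$ is bounded by the seminorm of $B$ on an interval $[j,j+2]$ with $j$ an integer, and these seminorms have all moments. By Cauchy–Schwarz and (1.1), the expected cost of $[t^*,T+1]$ is at most
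$$C\delta^{-4}\big(1+T\,P(t^*<T)^{1/2}\big)\le C\delta^{-4}=C\delta T.$$
Repeat this construction on successive blocks of length $T+1$. Any $y\in G$ can first be steered to $y_0$ at finite expected cost by the same method, with a tolerance depending on $y$. ∎

### 3.3 Comparison with a shifted domain

**Proposition 3.4.** *There are $C_1$ and $R_0$ such that the following hold for $R\ge R_0$ and all $y\in G$, with $h_\pm=\varepsilon\,(k(R)\pm C_1/R)$.*

(a) *If $\varepsilon\le R^{-25}$, then $J_\delta(y)\ge\lambda_{h_+}-C\delta$.*

(b) *If $R^{-100}\le\varepsilon\le R^{-25}$, then $J_\delta(y)\le\lambda_{h_-}+C\delta$.*

We first introduce the objects common to both parts. Write $\eta=R^{-2}$, $v=v(R)$, and $h=\varepsilon k'$ with $k'=k(R)\pm C_1/R$. We choose $R_0$ after $C_1$, so that $-3R/4\le k'\le4R$. The constants $C$ below use only this range, and so do not depend on $C_1$.

Define
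$$\ell(z)=\log\big((z\vee R)+k'\big),\qquad U=-\log g_h-\log\varepsilon-\ell(\rho/\varepsilon).$$
The function $\ell$ is nondecreasing and $4/R$-Lipschitz. On $\mathbb R^d$, $|U|\le C\log(1/\varepsilon)$. The derivative of $\ell(2R)-\ell(R)$ with respect to $k'$ is at most $-1/(30R)$ in the stated range. Therefore
$$\pm\big[v-\ell(2R)+\ell(R)\big]\ge C_1\eta/30.\tag{3.5}$$

Let
$$\Xi(t)=U(\hat Y(t))+\int_\delta^t\Big[\tfrac12|w|^2+f(\hat Y)-\lambda_h\Big]ds.$$
On $\{\rho\ge R\varepsilon\}$, $U$ equals $\Psi=-\log\psi_h$. There $|D\Psi|\le C/(R\varepsilon)$ and $\mathcal L\Psi-\frac12|D\Psi|^2+f=\lambda_h$. While $\hat Y$ is in this set, Itô's formula gives
$$d\Xi=\tfrac12|w+D\Psi(\hat Y)|^2dt+D\Psi(\hat Y)\cdot dB.\tag{3.6}$$

Time will be divided into interior phases, where (3.6) applies, and boundary phases. Suppose a boundary phase starts at a stopping time $S\ge\delta$, and let $x=\hat Y(S)$. Magnify by setting
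$$\tilde B(t)=\frac{B(S+\delta t)-B(S)}\varepsilon,\qquad \tilde w(t)=\varepsilon\, w(S+\delta t),\qquad \xi(t)=\frac{\hat Y(S+\delta t)-x}\varepsilon.$$
By (3.2) and (3.3),
$$\xi(t)=\tilde B(t)+\int_0^t\tilde w\,ds+O(\varepsilon t),\tag{3.7}$$
$$Y(S+\delta(t-1))=x+\varepsilon\big[\xi(t)-\tilde B(t)+\tilde B(t-1)\big]+O(\delta)\qquad(t\ge1).\tag{3.8}$$
If the phase ends at $S'=S+\delta t$ with $t\le L$, and $x'=\hat Y(S')$, then
$$\Xi(S')-\Xi(S)=\frac12\int_0^t|\tilde w|^2ds-\ell\Big(\frac{\rho(x')}\varepsilon\Big)+\ell\Big(\frac{\rho(x)}\varepsilon\Big)+O\big(\varepsilon|\xi(t)|+\delta L\big).\tag{3.9}$$

When $|\rho(x)|\le2R\varepsilon$, put $n=D\rho(x)$, $\beta=n\cdot\tilde B$ and $\beta^\perp=\tilde B-\beta n$. Given $\mathcal F_S$, $\beta$ is a standard Brownian motion independent of $\beta^\perp$. Since $\rho$ is smooth near $\partial G$ and globally Lipschitz,
$$|\rho(x+z)-\rho(x)-n\cdot z|\le C|z|^2\qquad\text{for all }z\in\mathbb R^d.\tag{3.10}$$

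**Proof of part (a).** Fix an admissible control with finite average cost. Starting at time $\delta$, let an interior phase last until $\rho(\hat Y)\le R\varepsilon$. It may have length zero. A boundary phase then begins, and after it a new interior phase. We define the end $S'$ of each boundary phase so that $S'\le S+L\delta$ and
$$E[\Xi(S')-\Xi(S)\mid\mathcal F_S]\ge\eta.\tag{3.11}$$

*Case 1: $\rho(x)\le-R\varepsilon$.* Take $S'=S+\delta$, and let $I=\int_0^1|\tilde w|\,ds$. By (3.7) and (3.8), $Y(S)=x+\varepsilon\int_0^1\tilde w\,ds+O(\delta)$. As $Y(S)\in G$, we get $I\ge R/2$. By (3.9),
$$\Xi(S')-\Xi(S)\ge\tfrac12I^2-\frac CR\big(I+|\tilde B(1)|+1\big),$$
which gives (3.11) for large $R$.

*Case 2: $-R\varepsilon<\rho(x)\le R\varepsilon$.* We turn the given control into one for the half-line problem. Let $\chi=\inf\{t:\int_0^t|\tilde w|^2ds\ge R^{16}\}$ and
$$\alpha(t)=\begin{cases}|\tilde w(t)|+2\eta\,1_{\{t\le1\}},&t<\chi,\\ R^7,&t\ge\chi.\end{cases}$$
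Define $Z$ and $\theta$ from $\alpha$ and $\beta$ as in Section 2.2, and take $S'=S+\delta(\theta\wedge\chi)$. By (3.7),
$$Z(t)\ge R+n\cdot\xi(t)+2\eta\,(t\wedge1)-C\varepsilon L\qquad(t\le\theta\wedge\chi).\tag{3.12}$$

We claim that (2.1) holds on the event $A=\{\sup_{t\le L}|\beta^\perp(t)|\le R^{11}\}$. Put
$$Q(t)=Z(t)-\beta(t)+\beta((t-1)^+)=R+\int_0^t\alpha\,ds+\beta((t-1)^+).$$
For $t\le1$ we have $Q(t)\ge R$. For $1\le t\le\theta\wedge\chi$ we have $|\beta|\le R^7$ on $[0,t]$ and $\int_0^t|\tilde w|\,ds\le(LR^{16})^{1/2}=R^{11}$. So on $A$ the bracket in (3.8) is $O(R^{11})$. Since $Y$ stays in $G$, (3.8), (3.10) and (3.12) yield
$$Q(t)\ge2\eta-C\varepsilon R^{22}\ge\eta.$$
If $\chi<\theta$, it follows that $Q(\chi)\ge\eta$. For $s\le1$ with $\chi+s\le\theta$,
$$Q(\chi+s)\ge\eta+R^7s-\tfrac R8s^{1/3}\ge0,$$
because $Rs^{1/3}\le\eta+R^3s/\eta^2$. Moreover $\theta\le\chi+1$, since otherwise $Z(\chi+1)\ge R^7-R/4>2R$. This proves the claim.

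Condition on $\mathcal F_S$ and on the whole path $\beta^\perp$. On $A$, $\alpha$ is then a feasible control adapted to $\beta$, so its conditional expected cost is at least $v$. Let $\mathcal E=\frac12\int_0^{\theta\wedge\chi}|\tilde w|^2ds$. Since $1_{\{\chi<\theta\}}\le2R^{-16}\mathcal E$, on $A$ we have
$$\frac12\int_0^\theta\alpha^2dt\le\mathcal E+\eta(2\mathcal E+1)+2\eta^2+\tfrac12R^{14}1_{\{\chi<\theta\}}\le(1+3\eta)\mathcal E+3\eta.$$
Doob's inequality gives $P(A^c\mid\mathcal F_S)\le CR^{-16}$. Hence
$$E[\mathcal E\mid\mathcal F_S]\ge v-C\eta.$$

Now evaluate $\xi$ at $\theta\wedge\chi$. By (3.7), $E[|\xi|^2\mid\mathcal F_S]\le CR^{22}$. By (3.10), (3.12) and $Z\le2R$,
$$\rho(x')/\varepsilon\le2R+C\varepsilon(L+|\xi|^2).$$
Also $\ell(\rho(x)/\varepsilon)=\ell(R)$. Substituting in (3.9) and using (3.5),
$$E[\Xi(S')-\Xi(S)\mid\mathcal F_S]\ge v-\ell(2R)+\ell(R)-C\eta\ge(C_1/30-C)\eta.$$
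For large $C_1$ this is (3.11).

*Conclusion.* Fix $T>\delta$. Stop the interior phases at $T$, but complete every boundary phase that begins before $T$. Let $T_m\le T+L\delta$ be the time reached after $m$ phases of each kind, and let $N_m$ be the number of boundary phases completed by then. By (3.6) and (3.11),
$$E\,\Xi(T_m)\ge E\,\Xi(\delta)+\eta\,EN_m.$$
The left side is bounded in $m$, so almost surely only finitely many phases begin before $T$. Letting $m\to\infty$ gives
$$E\,\hat{\mathcal C}(T+L\delta)\ge\lambda_h(T-\delta)-C\log(1/\varepsilon).$$
Divide by $T$, let $T\to\infty$ and apply Lemma 3.1. ∎

**Proof of part (b).** Fix $y_0\in G$, and take $T$, $\zeta^*$ and $t^*$ from Lemma 3.3. If $\zeta^*\le\delta$, then $t^*=0$ and no control is needed. Otherwise $\hat Y(\delta)$ is close to $y_0$, and we start an interior phase.

In an interior phase, use $w=-D\Psi(\hat Y)$ until $\rho(\hat Y)=(R+\eta)\varepsilon$. In the ensuing boundary phase, use $\tilde w=\alpha n$, where $\alpha$ is the control of Lemma 3.2(b) driven by $\beta$. End this phase at $S'=S+\delta\theta$. The construction stops at time $t^*+\delta$, except that a boundary phase in progress is completed.

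During a boundary phase, (3.4), (3.7) and (3.10) give
$$|\xi|\le|\beta^\perp|+CR,\qquad \rho(\hat Y)/\varepsilon=Z+\eta+O\big(\varepsilon(L+|\xi|^2)\big).\tag{3.13}$$
Before $\zeta^*$ we have $|\Delta B|\le R\varepsilon/8$, and in a boundary phase also $|\tilde B|\le R^7$. Note that $S+\delta\zeta_R(\beta)\ge\zeta^*$. Thus a boundary phase that ends before $\zeta^*$ has $Z(\theta)=2R$, and it ends with $\rho(\hat Y)\ge(2R-1)\varepsilon$. The next interior phase has drift $O(1/(R\varepsilon))$, so before $\zeta^*$ it cannot end in time less than $\delta$. The number of phases is therefore bounded.

*The constraint.* Consider times of $\hat Y$ up to $t^*+\delta$. In interior phases, and during the first unit of magnified time in a boundary phase, $\rho(\hat Y)\ge3R\varepsilon/4$. Then (3.3) gives $\rho(Y)\ge\delta$ at the corresponding time. In the rest of a boundary phase, (3.8), (3.10) and (2.1) give
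$$\rho\big(Y(S+\delta(t-1))\big)/\varepsilon\ge\eta+Z(t)-\beta(t)+\beta(t-1)-C\varepsilon R^{14}\ge\eta/2\ge\varepsilon.$$
Hence $\rho(Y)\ge\delta$ on $[0,t^*]$.

*The cost.* By (3.6), $\Xi$ is a martingale in interior phases. In a boundary phase, $E[|\xi(\theta)|^2\mid\mathcal F_S]\le CL$, and $Z(\theta)=2R$ outside an event of conditional probability at most $CLe^{-cR^2}$. So (3.9), (3.13), Lemma 3.2(b) and (3.5) give, for large $C_1$,
$$E[\Xi(S')-\Xi(S)\mid\mathcal F_S]\le v-\ell(2R)+\ell(R)+C\eta\le0.$$
Summing over phases, $E\,\hat{\mathcal C}(t^*)\le\lambda_hT+C\log(1/\varepsilon)$. Lemmas 3.1 and 3.3 complete the proof. ∎

### 3.4 Proofs of Theorems 2.3, 2.4 and 2.5(1)

Combine Proposition 3.4 with Theorem 2.2(2), noting that $h_\pm^2\le CR^2\varepsilon^2$. For $R\ge R_0$ and $R^{-100}\le\varepsilon\le R^{-25}$ we obtain
$$\big|J_\delta(y)-\lambda+\mathcal H\,\varepsilon\,k(R)\big|\le C\varepsilon/R.\tag{3.14}$$

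The function $k$ does not depend on $G$, $b$ or $f$. Apply (3.14) to $G=(0,\pi)$ and $b=f=0$ with $\varepsilon=R^{-50}$, once with $R$ and once with any $R'\in[R,2R]$. This gives $|k(R)-k(R')|\le C/R$. Summing over dyadic scales shows that $k(R)$ has a finite limit $\kappa$ and that $|k(R)-\kappa|\le C/R$.

For general data, take $R=\varepsilon^{-1/25}$ in (3.14). The error is then $O(\varepsilon^{26/25})=O(\delta^{13/25})$. This proves Theorems 2.3 and 2.5(1).

The expansion of $J_\delta$ in Theorem 2.4 now follows from Theorem 2.2(1). For the second problem, the generator minus the running cost is $F\mapsto\varsigma^{-1}\mathcal L^*(\varsigma F)$. The associated principal eigenvalue is $\lambda$, and the eigenfunction and adjoint eigenfunction are proportional to $\varphi/\varsigma$ and $\varsigma\psi$. Their product is $\varphi\psi$, and on $\partial G$,
$$|D(\varphi/\varsigma)|\,|D(\varsigma\psi)|=|D\varphi|\,|D\psi|.$$
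So $\mathcal H$ is unchanged, and Theorem 2.3 applies again. ∎

## 4 Proof of Theorem 2.5(2)

Since $\kappa$ is universal, it suffices to consider $G=(0,\pi)$ with $b=f=0$. Here Theorem 2.3 gives
$$J_\delta=\frac12-\frac2\pi\kappa\sqrt\delta+o(\sqrt\delta).\tag{4.1}$$
The optimal process without lookahead solves $dV=\cot V\,dt+dB$. It is reversible with respect to $\mu(dx)=\frac2\pi\sin^2x\,dx$. Its generator $\mathcal L_V$ has orthonormal eigenfunctions $\sin(mx)/\sin x$ with eigenvalues $-(m^2-1)/2$. Expanding $\cot$ in this basis, the stationary covariance of $\cot V$ is
$$K(t)=\sum_{m\ge1}\frac{64m^2}{\pi^2(4m^2-1)^2}\,e^{-(4m^2-1)t/2},\qquad K(0)=1.$$
A Riemann sum shows that, as $t\to0$,
$$1-K(t)\sim\frac4{\pi^2}\int_0^\infty\frac{1-e^{-2tz^2}}{z^2}\,dz=\frac4\pi\sqrt{\frac{2t}\pi}.\tag{4.2}$$

**The lower bound.** We average the non-anticipative control over the visible window. To leave a margin, let $V^\delta$ be the analogue of $V$ for the interval $(\delta,\pi-\delta)$, started at $\pi/2$, and let $u^0$ be its drift. Put
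$$\bar u(t)=\frac1\delta\int_0^\delta u^0(t+s)\,ds,\qquad M(t)=\frac1\delta\int_0^\delta\!\!\int_t^{t+s}u^0(r)\,dr\,ds.$$
The control $u=\bar u+\delta^{-1}M(0)1_{[0,\delta]}$ has lookahead $\delta$. Since $\dot M=\bar u-u^0$, its state is
$$Y(t)=V^\delta(t)+M(t)-(1-t/\delta)^+M(0).$$

We check the hypothesis of Lemma 3.3 with $R=\varepsilon^{-1/25}$. We may suppose $t^*>0$. For $t\le t^*$, the oscillation of $B$ on $[t,t+\delta]$ is uniformly $o(1)$.

- If $V^\delta(t)\in[\pi/4,3\pi/4]$, the drift is bounded on this window, so $Y(t)=V^\delta(t)+O(\delta)$. This case includes all $t\le\delta$.
- If $V^\delta(t)<\pi/4$, then $V^\delta$ stays below $\pi/2$ on the window, because its drift is bounded on $[\pi/4,\pi/2]$. So $u^0>0$ there, and $V^\delta(t)\le Y(t)\le\pi/2+o(1)$.
- The case $V^\delta(t)>3\pi/4$ is symmetric.

Hence $\rho(Y)\ge\delta$ on $[0,t^*]$.

By the eigenfunction expansion, the density of $V^\delta(t)$ relative to its invariant law is $1+O(e^{-t})$ for $t\ge1$. The expected cost of $[0,1]$ is bounded, and rescaling the interval to $(0,\pi)$ changes the average cost by $O(\delta)$. Lemma 3.3 and (4.2) therefore give
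$$J_\delta\le\frac12\int_0^1\!\!\int_0^1K(\delta|s-t|)\,ds\,dt+O(\delta)=\frac12-\frac2\pi\cdot\frac8{15}\sqrt{\frac{2\delta}\pi}+o(\sqrt\delta).$$
Comparison with (4.1) yields $\kappa\ge\frac8{15}\sqrt{2/\pi}$.

**The upper bound.** We use weak convex duality. Let $V$ be stationary, with $V(0)$ independent of $B$. Let $\omega$ be a smooth function, symmetric about $\pi/2$, that vanishes near $0$, is nondecreasing on $[0,r]$, and equals $1$ on $[r,\pi-r]$. Put
$$g(x)=\int_x^{\pi/2}\frac{\omega(z)}{\sin^2z}\,dz,\qquad q=-\mathcal L_Vg.$$
Then $q\,d\mu=\pi^{-1}\omega'\,dx$. Also $|g|\le|\cot|$, so $\int g^2d\mu\le1$.

Take any admissible control with finite average cost. In this example $\hat Y(t)=Y(t-\delta)+\Delta B(t)$ and $w(t)=u(t-\delta)$. The drift of $g(V)\hat Y$ is
$$g(V)w-q(V)\hat Y+g'(V),$$
and $g(V)\hat Y$ is bounded in $L^2$. Since $\frac12w^2\ge g(V)w-\frac12g(V)^2$, the average cost is at least
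$$\inf_{t\ge\delta}E\big[q(V(t))\hat Y(t)\big]+\frac2\pi\int_0^\pi\omega\,dx-\frac12.\tag{4.3}$$

The measure $q\,d\mu$ has mass $1/\pi$ near $0$ and mass $-1/\pi$ near $\pi$. Since $0<Y<\pi$, we get $E[q(V(t))Y(t-\delta)]\ge-1$. Next,
$$\Delta B(t)=V(t)-V(t-\delta)-\int_{t-\delta}^t\cot V\,ds,$$
so reversibility gives
$$E[q(V(t))\Delta B(t)]=-2\int q(x)\,\big(E_xV(\delta)-x\big)\,\mu(dx).$$
As $\cot x\le1/x$, comparison with the three-dimensional Bessel process gives $E_xV(\delta)-x\le2\sqrt{2\delta/\pi}$. The reflected bound holds near $\pi$. Thus the last display is at least $-\frac8\pi\sqrt{2\delta/\pi}$.

Letting $r\to0$ in (4.3), we obtain, for every $\delta>0$,
$$J_\delta\ge\frac12-\frac8\pi\sqrt{\frac{2\delta}\pi}.$$
By (4.1), $\kappa\le4\sqrt{2/\pi}$. ∎
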